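# Averaging for Stochastic Bounded Extremum Seeking via the Riemann–Lebesgue Lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Scheinker's averaging theorem for stochastic bounded extremum seeking (ES). The theorem says that an Itô process driven by the dither $\sqrt{\alpha\omega}\cos(\omega t+kJ)$ converges, as $\omega\to\infty$, to a diffusion whose drift contains $\nabla J$. The original proof rests on a moment estimate for oscillatory integrals along the dithered trajectory, which itself changes with $\omega$. We show that this estimate is unnecessary. After one application of Itô's formula, Grönwall's inequality moves every remaining oscillation onto the limiting trajectory. That trajectory does not depend on $\omega$, so the classical Riemann–Lebesgue lemma finishes the proof. The same argument gives the optimal rate $\omega^{-1/2}$ and covers $C^{1,1}$ energies.

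## 1 Introduction

Langevin samplers ordinarily need the gradient of an energy $J$. Scheinker (2026) showed that values of $J$ suffice. For distinct frequencies $\omega_n=\omega r_n$, the solution of

$$
dx_n=\sqrt{2\alpha\omega_n}\,\cos\big(\omega_nt+kJ(x,t)\big)\,dt+\sqrt2\,dw_n,\qquad n=1,\dots,d,
$$

approaches the solution of $d\bar x=-k\alpha\nabla J\,dt+\sqrt2\,dw$ as $\omega\to\infty$. His Theorem 1 also allows a base drift and a state-dependent, possibly degenerate, diagonal diffusion.

A proof has to deal with two layers of oscillation. The first is the dither, of size $\sqrt\omega$, which an integration by parts removes. This leaves a second layer of size one, which must be shown to average out. Existing proofs build a separate tool for the second layer. Our observation is that this layer is Lipschitz in the state uniformly in $\omega$. The Grönwall comparison, which those proofs need anyway, therefore reduces it to a Fourier integral of a fixed continuous function. The contributions are as follows.

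**A shorter proof:** We prove the full theorem (Theorem 1) with one corrector, one Grönwall estimate and the Riemann–Lebesgue lemma. The proof uses no partition of time, no increment bound for the dithered process, no second corrector and no inverse change of variables.

**Rates from the same argument:** The quantitative form of the Riemann–Lebesgue lemma gives the rate $\omega^{-1/2}$, including for $C^{1,1}$ energies (Theorem 2). This replaces the separate arguments of Scheinker (2026, Appendices B.1–B.2).

**Scope of claims.** The averaging theorem is Scheinker's, and each tool used here is classical. What we add is an order of steps that makes the main technical estimate unnecessary. We do not revisit his results on Sobolev or merely Lipschitz energies. Nor do we recover his polynomial bounds in $d$, because our Grönwall exponent can grow with $d$.

## 2 Background

### 2.1 Classical averaging

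Subtracting a small oscillating corrector from the state is the Krylov–Bogolyubov method (Bogoliubov & Mitropolsky, 1961). For inputs of amplitude $\sqrt\omega$, the resulting Lie-bracket drift was studied by Kurzweil & Jarník (1987) and brought to ES by Dürr et al. (2013). Kurtz & Protter (1991) give general limit theorems for SDEs with drift corrections of this kind. We do not use them.

The view of averaging as continuous dependence on a parameter goes back to Gikhman (1952) and Krasnosel'skii & Krein (1955). For stochastic equations, see Vrkoč (1966) and Gihman & Skorohod (1972). We borrow a standard device of continuous-dependence proofs, which is to measure the difference of two vector fields along the limiting solution. It cannot be applied directly to ES, whose drift has Lipschitz constant of order $\sqrt\omega$. It can be applied after one corrector.

### 2.2 Bounded extremum seeking

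The bounded ES law is due to Scheinker & Krstić (2014). Table 1 compares the two earlier treatments of its Itô version known to us with the present one.

**Table 1:** How the second layer of oscillation is removed.

| Proof | Setting | Tool |
|---|---|---|
| Scheinker (2026), Appendix A | Theorem 1 | Moment estimate along the dithered path, balancing frozen, drift and martingale errors on blocks of length $\omega^{-3/4}$ |
| Guay et al. (2026), Lemma 2 and Proposition 3 | Smooth autonomous controlled diffusions, integer frequency ratios | Second corrector, inversion of the resulting change of variables, Taylor expansion |
| This paper | Theorem 1 | Riemann–Lebesgue lemma along $\bar x$ |

Our corrector appears in Scheinker's deterministic warm-up and, in mollified form, in his occupation estimate (Appendices A.2 and B.6 there). Leon et al. (2026, Appendix B) use it in a one-dimensional deterministic sketch, where they cite the Riemann–Lebesgue lemma as motivation for dropping the remaining oscillation. Along the dithered path the amplitude depends on $\omega$, so the lemma does not apply as it stands. Step 2 of our proof removes that obstacle.

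## 3 Averaging for Stochastic ES

### 3.1 Setup and main result

Let $w$ be a $d$-dimensional Brownian motion for a filtration $(\mathcal F_t)$, and fix $\alpha>0$ and $k\in\mathbb R$. With $\sigma=\operatorname{diag}(g_1,\dots,g_d)$, the dithered and averaged systems are

$$
dx_\omega=(f+D)(x_\omega,t)\,dt+\sigma(x_\omega,t)\,dw,\qquad D_n=\sqrt{\alpha\omega_n}\,g_n\cos(\omega_nt+kJ), \tag{1}
$$

$$
d\bar x=\bar\mu(\bar x,t)\,dt+\sigma(\bar x,t)\,dw,\qquad \bar\mu=f-\tfrac{k\alpha}{2}\,\sigma\sigma^{\top}\nabla J. \tag{2}
$$

They share the Brownian motion $w$ and an $\mathcal F_0$-measurable initial value $x_0$.

**Assumption 1 (Regularity).** The drift $f$ is measurable. On each compact subset of $\mathbb R^d\times[0,\infty)$ it is bounded, and Lipschitz in $x$ uniformly in $t$. The functions $g_n$ and $J$ are of class $C^{2,1}$ in $(x,t)$.

**Assumption 2 (Dither frequencies).** We have $\omega_n=\omega r_n$, where $r_1,\dots,r_d$ are positive and pairwise distinct.

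**Assumption 3 (Well-posedness).** The functions $f$, $\sigma$ and $\sigma\sigma^\top\nabla J$ grow at most linearly in $x$, uniformly on bounded time intervals.

These are the hypotheses of Scheinker (2026), without his conditions on the mixed derivatives $\partial_t\nabla g_n$ and $\partial_t\nabla J$ and on the second moment of $x_0$. Assumption 3 serves only to give (1) and (2) global strong solutions.

**Theorem 1 (Stochastic ES averaging; Scheinker, 2026).** *Under Assumptions 1–3, for all $T>0$ and $\delta>0$,*

$$
\lim_{\omega\to\infty}\mathbb P\Big(\sup_{t\le T}\|x_\omega(t)-\bar x(t)\|>\delta\Big)=0 .
$$

Appendix A contains the complete proof. After localization, it has three steps:

1. Itô's formula replaces $f+D$ by a field $F_\omega$ that equals $\bar\mu$ plus finitely many oscillating terms of size one.
2. Grönwall's inequality bounds the error by $\int_0^t(F_\omega-\bar\mu)(\bar x,s)\,ds$, up to $O(\omega^{-1/2})$.
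3. That integral tends to zero by the Riemann–Lebesgue lemma.

The saving comes from how the difference of drifts is split. The original proof uses

$$
\big[\bar\mu(x_\omega)-\bar\mu(\bar x)\big]+(F_\omega-\bar\mu)(x_\omega),
$$

whereas we write the same quantity as

$$
\big[F_\omega(x_\omega)-F_\omega(\bar x)\big]+(F_\omega-\bar\mu)(\bar x).
$$

Grönwall's inequality absorbs the bracket in either case. In the second form, the leftover term no longer involves $x_\omega$.

### 3.2 Beyond smooth energies: the optimal rate

The constants in the proof use only bounds on the second space derivatives and on the variation in time. Assumption 1 can therefore be weakened.

**Assumption 4 ($C^{1,1}$ regularity).** The drift $f$ is as in Assumption 1, and $g_1,\dots,g_d,J$ are differentiable in $x$. For each closed ball $K$ and each $T>0$, there are a constant $L$ and a nondecreasing function $V:[0,T]\to\mathbb R$ such that

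$$
\|\nabla\psi(x,t)\|\le L,\qquad \|\nabla\psi(x,t)-\nabla\psi(y,t)\|\le L\|x-y\|,\qquad |\psi(x,t)-\psi(x,s)|\le V(t)-V(s)
$$

for all $\psi\in\{g_1,\dots,g_d,J\}$, all $x,y\in K$ and all $0\le s\le t\le T$.

**Theorem 2 (Rate).** *Let Assumptions 2–4 hold, and fix $T>0$.*

*(a) As $\omega\to\infty$, $\ \sup_{t\le T}\|x_\omega-\bar x\|=O_{\mathbb P}(\omega^{-1/2})$.*

*(b) Suppose also that the bounds of Assumption 4, including those on $f$, hold on all of $\mathbb R^d\times[0,T]$, and that $\sigma$ is bounded there. Then $\mathbb E\sup_{t\le T}\|x_\omega-\bar x\|^2\le C/\omega$ for all $\omega\ge1$.*

The proof is in Appendix B. Part (b) contains the $C/\omega$ bounds in Theorem 3 and Proposition 1 of Scheinker (2026), with uniform bounded variation in time understood as in Assumption 4.

The exponent cannot be improved. For $d=1$, $f=J=0$ and $g_1=r_1=1$, the error is exactly $\sqrt{\alpha/\omega}\,\sin\omega t$.

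## A Proof of Theorem 1

### A.1 Notation and the Riemann–Lebesgue lemma

Fix $T>0$ and let $\omega\ge1$. Constants $C$ may depend on the coefficients, on $T$ and on the radius $R$ introduced below, but never on $\omega$. We write $a^*$ for the complex conjugate of $a$, and $\nabla v=(\partial_jv_n)_{n,j}$ for a Jacobian in $x$.

We recall the Riemann–Lebesgue lemma with its textbook proof by a half-period shift (Zygmund, 1959, Ch. II).

**Lemma 1 (Riemann–Lebesgue).** *Let $\phi:[0,T]\to\mathbb C$ be bounded and measurable, and set $\phi(s)=\phi(T)$ for $s>T$. For real $\lambda\ne0$ and $h=\pi/|\lambda|$,*

$$
\sup_{t\le T}\Big|\int_0^t\phi(s)e^{\mathrm i\lambda s}\,ds\Big|\le h\sup|\phi|+\frac12\int_0^T|\phi(s+h)-\phi(s)|\,ds .
$$

*In particular, if $\phi$ is continuous, the left side tends to $0$ as $|\lambda|\to\infty$.*

*Proof.* Since $e^{\mathrm i\lambda h}=-1$,

$$
\int_0^t[\phi(s)-\phi(s+h)]e^{\mathrm i\lambda s}\,ds=\int_0^t\phi(s)e^{\mathrm i\lambda s}\,ds+\int_h^{t+h}\phi(s)e^{\mathrm i\lambda s}\,ds .
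$$

The two integrals on the right differ by at most $2h\sup|\phi|$. ∎

### A.2 Proof of Theorem 1

**Step 0: localization.** Let $z=x_\omega-\bar x$, fix $R>0$, and put

$$
\tau=T\wedge\inf\{t\ge0:\ \|\bar x(t)\|\ge R\ \text{ or }\ \|z(t)\|\ge1\}.
$$

If $\tau>0$, both paths stay in $K=\{\|x\|\le R+1\}$ on $[0,\tau]$. If $\tau=0$, all the stopped errors below vanish.

We may assume $\delta<1$. On the event $\sup_{t\le T}\|\bar x\|<R$, either $\tau=T$ or $\|z(\tau)\|=1$. Chebyshev's inequality therefore gives

$$
\mathbb P\Big(\sup_{t\le T}\|z\|>\delta\Big)\le\mathbb P\Big(\sup_{t\le T}\|\bar x\|\ge R\Big)+\delta^{-2}\,\mathbb E\sup_{t\le\tau}\|z\|^2 . \tag{3}
$$

**Step 1: one corrector.** Put $u_n=g_ne^{\mathrm ikJ}$, which does not depend on $\omega$. Write the dither $D$, and define the corrector $v$, by

$$
D_n=\sqrt{\alpha\omega_n}\,\operatorname{Re}\big(u_ne^{\mathrm i\omega_nt}\big),\qquad v_n=\sqrt{\alpha/\omega_n}\,\operatorname{Im}\big(u_ne^{\mathrm i\omega_nt}\big). \tag{4}
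$$

On $K\times[0,T]$, each of $v$, $\nabla v$, $\partial_j^2v$ and $\partial_tv-D$ is bounded by $C\omega^{-1/2}$. Split the drift of (1) as

$$
f+D=F_\omega+\big[D+(\nabla v)D\big],\qquad F_\omega:=f-(\nabla v)D .
$$

Let $A_\omega(t)$ be the integral of the bracket along $x_\omega$ over $[0,t]$. Itô's formula for $v(x_\omega(t),t)$ reads

$$
A_\omega(t)=\big[v\big]_0^t-\int_0^t\Big(\partial_tv-D+(\nabla v)f+\tfrac12\sum_jg_j^2\,\partial_j^2v\Big)ds-\int_0^t(\nabla v)\sigma\,dw , \tag{5}
$$

with all functions evaluated along $x_\omega$. Up to time $\tau$, the boundary term and both integrands are bounded by $C\omega^{-1/2}$. By Doob's inequality and the Itô isometry,

$$
\mathbb E\sup_{t\le\tau}\|A_\omega\|^2\le C/\omega . \tag{6}
$$

To identify $F_\omega$, use $2\operatorname{Re}a\,\operatorname{Im}b=\operatorname{Im}(ab+a^*b)$:

$$
F_{\omega,n}=f_n-\frac\alpha2\sum_{j=1}^d\sqrt{\frac{r_j}{r_n}}\;\operatorname{Im}\Big[u_j\,\partial_ju_n\,e^{\mathrm i(r_n+r_j)\omega t}+u_j^*\,\partial_ju_n\,e^{\mathrm i(r_n-r_j)\omega t}\Big].
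$$

By Assumption 2, the only zero frequency is $r_n-r_j$ with $j=n$. Since $\operatorname{Im}(u_n^*\partial_nu_n)=kg_n^2\,\partial_nJ$, that term combines with $f_n$ to give $\bar\mu_n$. Hence

$$
F_{\omega,n}-\bar\mu_n\ \text{ is a finite sum of terms }\ \operatorname{Im}\big[\Phi(x,t)\,e^{\mathrm ic\omega t}\big],\qquad c\ne0, \tag{7}
$$

where $c$ and $\Phi$ do not depend on $\omega$. Each $\Phi$ and $\nabla\Phi$ is continuous, by Assumption 1. In particular, on $K\times[0,T]$ the field $F_\omega$ is bounded and Lipschitz in $x$, *uniformly in $\omega$*.

**Step 2: Grönwall comparison.** Define

$$
Q_\omega(t)=\int_0^t(F_\omega-\bar\mu)(\bar x(s),s)\,ds .
$$

Subtracting (2) from (1) gives

$$
z(t)=\int_0^t\big[F_\omega(x_\omega,s)-F_\omega(\bar x,s)\big]ds+\int_0^t\big[\sigma(x_\omega,s)-\sigma(\bar x,s)\big]dw+A_\omega(t)+Q_\omega(t).
$$

Before time $\tau$, both integrands are bounded by $C\|z(s)\|$. Let $m(t)=\mathbb E\sup_{s\le t\wedge\tau}\|z(s)\|^2$, which is at most $1$. The Cauchy–Schwarz and Doob inequalities, the Itô isometry and (6) give

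$$
m(t)\le C\int_0^tm(s)\,ds+\frac C\omega+4\,\mathbb E\sup_{s\le\tau}\|Q_\omega\|^2 .
$$

By Grönwall's inequality,

$$
\mathbb E\sup_{t\le\tau}\|z\|^2\le C\Big(\frac1\omega+\mathbb E\sup_{t\le\tau}\|Q_\omega\|^2\Big). \tag{8}
$$

**Step 3: the limit.** For each $\Phi$ in (7), the function $s\mapsto\Phi(\bar x(s),s)$ is almost surely continuous and does not depend on $\omega$. Lemma 1, applied path by path, gives $\sup_{t\le T}\|Q_\omega\|\to0$ almost surely. Also $\sup_{t\le\tau}\|Q_\omega\|\le C$, so the right side of (8) tends to $0$ by bounded convergence.

In (3), let $\omega\to\infty$ and then $R\to\infty$. Since $\sup_{t\le T}\|\bar x\|$ is almost surely finite, the theorem follows. ∎

## B Relaxed regularity: proof of Theorem 2

This appendix is not needed for Theorem 1. We keep the notation of Appendix A.2. For part (b), take instead $K=\mathbb R^d$ and $\tau=T$. In that case $m(T)$ is finite because both equations have bounded coefficients at fixed $\omega$.

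Extend $u_n$ and $V$ outside $[0,T]$ by their values at the endpoints. Apply Assumption 4 on the unit neighbourhood of $K$. There, $u_n$ and $\nabla u_n$ are bounded and Lipschitz in $x$, and

$$
|u_n(x,t)-u_n(x,s)|\le C\,|V(t)-V(s)| .
$$

So (7) still holds, and $F_\omega$ is still bounded and Lipschitz in $x$ on $K\times[0,T]$, uniformly in $\omega$.

**Step 1: a modulus for the amplitudes.** We use the usual interpolation argument. For $x\in K$ and $0<\ell\le1$, the derivative $\partial_ju_n$ is within $C\ell$ of its difference quotient of step $\ell$. Therefore

$$
|\partial_ju_n(x,t)-\partial_ju_n(x,s)|\le C\ell+C\,|V(t)-V(s)|/\ell .
$$

Optimize over $\ell$, using that $V$ is bounded. It follows that $u_n$, $\partial_ju_n$, and hence every $\Phi$ in (7), satisfy a bound of the form

$$
|\Phi(x,t)-\Phi(y,s)|^2\le C\big(\|x-y\|^2+|V(t)-V(s)|\big),\qquad x,y\in K. \tag{9}
$$

**Step 2: the bound (6) persists.** Convolve $u_n$ in $(x,t)$ with a nonnegative mollifier of radius $\varepsilon\le1$, and call the result $u_n^\varepsilon$. On $K\times[0,T]$, the functions $u_n^\varepsilon$, $\nabla u_n^\varepsilon$ and $\nabla^2u_n^\varepsilon$ are bounded uniformly in $\varepsilon$. Moreover $|\partial_tu_n^\varepsilon|\le C\,(V^\varepsilon)'(t)$, where $V^\varepsilon$ is the mollification of $V$. Thus

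$$
\int_0^T\sup_{x\in K}|\partial_tu_n^\varepsilon|\,dt\le C .
$$

Define $D^\varepsilon$ and $v^\varepsilon$ from $u_n^\varepsilon$ by (4). Apply Itô's formula to $v^\varepsilon$ along the unchanged process $x_\omega$. This gives (5), with $v^\varepsilon$ and $D^\varepsilon$ on the right, for

$$
A^\varepsilon_\omega(t)=\int_0^t\big[D^\varepsilon+(\nabla v^\varepsilon)D\big](x_\omega(s),s)\,ds .
$$

Hence $A_\omega^\varepsilon$ satisfies (6) with a constant independent of $\varepsilon$.

Now fix $\omega$ and let $\varepsilon\to0$. By (9), $u_n^\varepsilon\to u_n$ and $\nabla u_n^\varepsilon\to\nabla u_n$ uniformly on $K$ at each continuity point of $V$, and so for almost every $t$. By bounded convergence in $t$, the difference $\sup_{t\le\tau}\|A_\omega^\varepsilon-A_\omega\|$ is at most a deterministic quantity tending to $0$. This proves (6), and (8) follows as before.

**Step 3: the rate.** For a term of (7), put $h=\pi/(|c|\omega)$ and

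$$
\phi(s)=\mathbf 1_{\{\tau>0\}}\,\Phi\big(\bar x(s\wedge\tau),\,s\wedge T\big).
$$

Then $|\phi|\le C$, and $\phi(s)=\Phi(\bar x(s),s)$ for $s<\tau$. The coefficients of (2) are bounded on $K\times[0,T]$, so

$$
\mathbb E\,\|\bar x((s+h)\wedge\tau)-\bar x(s\wedge\tau)\|^2\le Ch .
$$

Also $\int_0^T[V(s+h)-V(s)]\,ds\le h\,[V(T)-V(0)]$. Together with (9), these bounds give

$$
\mathbb E\int_0^T|\phi(s+h)-\phi(s)|^2\,ds\le Ch .
$$

Lemma 1 and the Cauchy–Schwarz inequality now yield $\mathbb E\sup_{t\le\tau}\|Q_\omega\|^2\le C/\omega$. By (8),

$$
\mathbb E\sup_{t\le\tau}\|z\|^2\le C/\omega .
$$

With $\tau=T$, this is part (b).

For part (a), take $\delta=M\omega^{-1/2}$ in (3), where $M\ge1$ and $\omega>M^2$:

$$
\mathbb P\Big(\sup_{t\le T}\|z\|>M\omega^{-1/2}\Big)\le\mathbb P\Big(\sup_{t\le T}\|\bar x\|\ge R\Big)+\frac{C}{M^2}.
$$

The right side does not depend on $\omega$. It can be made arbitrarily small by choosing first $R$ and then $M$ large. ∎
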